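\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\LARGE On Optimal Service Differentiation as a Fractional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Internet Service Provider (ISP) with limited capacity must decide which congestion levels to sell and at what prices. Zou, Ma, Wang and Xu solved this problem for a monopolist whose users share capacity and differ in one value parameter, assuming an increasing virtual valuation above its unique zero and a strictly decreasing virtual capacity. Their proof uses optimal control. We give a short, self-contained proof of their fixed capacity theorem under the same assumptions. Every menu determines a region of the unit square, and its revenue and capacity use are two integrals over that region. The problem is then a fractional knapsack, and one subtraction proves optimality and almost-everywhere uniqueness for scarce and abundant capacity alike. The proof also shows that, while capacity is scarce, adding capacity strictly lowers the optimal price of every paid class, which Zou et al.\ observed but left unproved.
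\end{abstract}

\section{Introduction}
Users of a network differ in how much they will pay to avoid congestion, so an ISP can profit from selling several classes of service. Better classes consume more capacity, and all classes draw on the same supply. Which menu earns the most?

Zou, Ma, Wang and Xu \cite{zou} answered this question in the model of Section III, under monotonicity assumptions on a virtual valuation $G$ and a virtual capacity $h$. Their main result \cite[Theorem 1]{zou} has two regimes. If capacity is scarce, a user of value $\theta$ receives the congestion level $h^{-1}(G(\theta)/\mu)$, truncated to $[0,1]$, where $\mu$ is chosen to exhaust the capacity. If capacity is abundant, one class is optimal.

The apparent difficulty is that both the price function and its domain are unknown. The proof in \cite{zou} passes to a control problem by the envelope theorem \cite{ms} and the constraint simplification theorem \cite{milgrom}. It then drops a monotonicity constraint, applies Pontryagin's principle and Arrow's sufficiency theorem \cite{chiang}, and restores the constraint.

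In this work we treat each pair $(\theta,s)$, meaning a small reduction of congestion at level $s$ for a user of value $\theta$, as an item with value $G(\theta)$ and weight $h(s)$. A knapsack is best filled with the items satisfying
\[
G(\theta)>\mu h(s).
\]
Solving this inequality for $s$ gives the users' choices, and solving it for $\theta$ gives the prices that induce them. Under the assumptions of \cite{zou} (Assumptions \ref{as:w}--\ref{as:h} below), we obtain the following.
\begin{itemize}
\item We prove the fixed capacity theorem for every positive capacity. The proof covers arbitrary menus and tie-breaking, the existence and uniqueness of $\mu$, and the case in which zero congestion needs infinite capacity. It uses only elementary calculus and the Fubini and convergence theorems for integrals.
\item We give an exact formula for the revenue lost by any feasible menu. The same computation solves the variable capacity problem for nondecreasing, convex, differentiable costs (nonconstant if zero congestion needs infinite capacity).
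\item We prove that optimal prices strictly fall when scarce capacity grows.
\end{itemize}

The optimal solution is due to \cite{zou}, and the tools we use are classical. Our contribution is to combine them so that the optimization and implementation steps each become a check of sign. Section II credits the tools, Section III states the model, Section IV gives the argument, and Section V treats prices. All proofs are in the Appendix.

\section{Related Work}
Once capacity is given a price $\mu$, the model becomes the quality pricing problem of Mussa and Rosen \cite{mr}. Spulber \cite{spulber} studied nonlinear prices under capacity limits. The shortest proofs we know of that earlier work provides come from two methods, neither of which needs optimal control. The first works \emph{type by type}: it expresses revenue through Myerson's virtual valuation \cite{myerson} and maximizes over quality for each type, as in B\"orgers \cite[Ch.~2]{borgers}. The second works \emph{quality by quality}: it prices each increment of quality as a separate good. This is the demand profile or upgrade method of Goldman, Leland and Sibley \cite{gls}, Wilson \cite{wilson}, and Johnson and Myatt \cite{jm}. Yang \cite{yang} and Liu, Ma and Xiao \cite{lmx} recently used it in other screening models. Our Lemma \ref{lem:region} is Myerson's revenue formula, with its standard proof, split into increments. Our price formula \eqref{eq:price} is an upgrade tariff. Section IV-D compares our proof with both methods.

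Filling a budget in order of value per unit weight is Dantzig's rule for the fractional knapsack \cite{dantzig}. Its continuous form, and the subtraction that proves it, are those of the Neyman--Pearson lemma \cite{np}. Writing the loss as an integral over a symmetric difference is familiar from Bayes classification \cite[Ch.~2]{dgl}. Bulow and Roberts \cite{br} interpreted optimal auctions as allocating limited supply in order of marginal revenue. We apply this view to pairs of a user and a quality increment. No result cited in this section is assumed in our proofs.

\section{Model}
The model and assumptions are those of \cite{zou}.

\subsection{Users and Service Schemes}
A unit mass of users have values $\theta\in[0,1]$, with distribution function $F$ and a continuous positive density $f$. A class with congestion $r\in[0,1]$ and price $p$ gives type $\theta$ the utility $\theta v(r)-p$. Here $v$ is continuously differentiable and strictly decreasing, with $v(0)=1$ and $v(1)=0$.

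\begin{definition}
A \emph{scheme} consists of a set $\mathcal Q\subseteq[0,1]$ containing $1$, prices $p:\mathcal Q\to[0,\infty)$ with $p(1)=0$, and a choice function $q:[0,1]\to\mathcal Q$ such that, for every $\theta$,
\[
V(\theta)\triangleq\theta v(q(\theta))-p(q(\theta))
=\max_{r\in\mathcal Q}\,[\theta v(r)-p(r)].
\]
\end{definition}

The dummy class $r=1$ stands for opting out. The set $\mathcal Q$ may be finite or infinite, and ties may be broken in any way. Since $p\ge0$ and $p(1)=0$, we have $V(0)=0$.

\subsection{Capacity and Profit}
\begin{assumption}\label{as:w}
Serving a mass $d$ of users at congestion $r$ takes capacity $d\,w(r)$. The function $w$ is decreasing and continuously differentiable on $(0,1]$, with $w(1)=0$. The value $w(0)=\lim_{r\downarrow0}w(r)$ may be infinite.
\end{assumption}

The revenue and the capacity use of a scheme are
\[
J=\int_0^1p(q(\theta))f(\theta)\dd\theta,\qquad
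W=\int_0^1w(q(\theta))f(\theta)\dd\theta .
\]
The integrands are measurable by Lemma \ref{lem:region} below. With \emph{fixed capacity} $C_M\in(0,\infty)$, the ISP maximizes $J$ subject to $W\le C_M$. With \emph{variable capacity} and a cost function $S$, it maximizes $J-S(W)$ over schemes with $W<\infty$.

\subsection{Virtual Valuation and Virtual Capacity}
\begin{assumption}\label{as:G}
The function $G(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)}$ vanishes at exactly one point $\theta_0\in(0,1)$ and increases strictly to the right of it.
\end{assumption}

\begin{assumption}\label{as:h}
The function $h=w'/v'$ is defined and strictly decreasing on $(0,1)$.\footnote{The wording in \cite{zou} is ``decreasing''. It is meant strictly, since $h$ is inverted there.}
\end{assumption}

Since $G(0)<0$ and $G(1)=1$, the function $G$ is negative on $[0,\theta_0)$ and maps $[\theta_0,1]$ bijectively onto $[0,1]$. We write $G^{-1}$ for the inverse of this bijection and set $G^{-1}(y)=1$ for $y>1$.

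The function $h$ is continuous and positive on $(0,1)$. Let $h(1)\ge0$ and $h(0)\le\infty$ be its limits at the endpoints. We extend its inverse by $h^{-1}(y)=1$ for $y\le h(1)$ and $h^{-1}(y)=0$ for $y\ge h(0)$. Both extended inverses are continuous.

\section{Knapsack Framework}
Subsection A turns a scheme into a region, and subsection B identifies the best regions. Subsection C states the solution, and subsection D compares the proof with earlier methods.

\subsection{Schemes as Regions}
Put $\mathrm d\nu(s)=-v'(s)\dd s$ on $(0,1)$, so that
\begin{equation}\label{eq:layers}
v(r)=\int_r^1\mathrm d\nu,\qquad w(r)=\int_r^1h\dd\nu .
\end{equation}
Give $[0,1]\times(0,1)$ the probability measure $\mathrm dm=f(\theta)\dd\theta\dd\nu(s)$. The \emph{region} of a scheme is
\[
A=\{(\theta,s):s>q(\theta)\}.
\]
It records which reductions of congestion each user buys.

\begin{lemma}\label{lem:region}
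In every scheme, $q$ is nonincreasing, $V(\theta)=\int_0^\theta v(q(t))\dd t$, and
\begin{equation}\label{eq:JW}
J=\int_AG(\theta)\dd m,\qquad W=\int_Ah(s)\dd m .
\end{equation}
\end{lemma}

Lemma \ref{lem:region} says that a scheme packs a knapsack with items of value $G(\theta)$ and weight $h(s)$.

\subsection{Threshold Schemes}
For $\mu>0$, let $q_\mu(\theta)=h^{-1}(G(\theta)/\mu)$. Let $q_0$ equal $1$ on $[0,\theta_0]$ and $0$ on $(\theta_0,1]$. By the definitions of the inverses, for all $\mu\ge0$, $\theta\in[0,1]$ and $s\in(0,1)$,
\begin{equation}\label{eq:key}
\begin{split}
G(\theta)>\mu h(s)&\iff s>q_\mu(\theta)\\
&\iff\theta>G^{-1}(\mu h(s)).
\end{split}
\end{equation}
Let $A_\mu$ be the set where these inequalities hold. Offer the classes $\mathcal Q_\mu=q_\mu([0,1])$ at the prices
\begin{equation}\label{eq:price}
p_\mu(r)=\int_r^1G^{-1}(\mu h(s))\dd\nu(s).
\end{equation}

\begin{lemma}\label{lem:threshold}
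For every $\mu\ge0$, the triple $(\mathcal Q_\mu,p_\mu,q_\mu)$ is a scheme with region $A_\mu$. Denote its revenue and capacity use by $J_\mu$ and $W_\mu$. If $W_\mu<\infty$, then every scheme with $W<\infty$ satisfies
\begin{equation}\label{eq:gap}
(J_\mu-\mu W_\mu)-(J-\mu W)=\int_{A\triangle A_\mu}\!|G-\mu h|\dd m,
\end{equation}
where $\triangle$ is the symmetric difference. The right side is zero if and only if $q=q_\mu$ almost everywhere.
\end{lemma}

We call this the \emph{threshold scheme} at $\mu$. It remains to choose $\mu$ so that the knapsack is full.

\begin{lemma}\label{lem:capacity}
Let $\bar C=[1-F(\theta_0)]w(0)$. The map $\mu\mapsto W_\mu$ is continuous and nonincreasing from $[0,\infty)$ to $[0,\infty]$, and it decreases strictly as long as it is positive. Moreover, $W_0=\bar C$, and $W_\mu\le1/\mu$ for $\mu>0$.
\end{lemma}

\subsection{Optimal Solution}
The next result is \cite[Theorem 1]{zou}, together with a formula for the loss of any other scheme.

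\begin{theorem}\label{thm:fixed}
Let Assumptions \ref{as:w}--\ref{as:h} hold, and fix $C_M\in(0,\infty)$. If $C_M<\bar C$, the following equations have exactly one solution $(\mu,\hat\theta,q^*)$ with $\mu>0$:
\begin{align*}
&\textit{a)}\quad q^*(\theta)=
\begin{cases}
1,&0\le\theta<\hat\theta,\\
h^{-1}(G(\theta)/\mu),&\hat\theta\le\theta\le1;
\end{cases}\\
&\textit{b)}\quad\hat\theta=G^{-1}(\mu h(1));\\
&\textit{c)}\quad\int_0^1w(q^*(\theta))f(\theta)\dd\theta=C_M .
\end{align*}
This solution has $\mu h(1)<1$, and $q^*$ is the choice function of an optimal scheme with prices \eqref{eq:price}.

If $C_M\ge\bar C$, it is optimal to sell the single class $r=0$ at the price $\theta_0$. In this case put $\mu=0$ and $q^*=q_0$.

In both cases, every feasible scheme falls short of the optimal revenue $J^*$ by
\begin{equation}\label{eq:loss}
J^*-J=\mu(C_M-W)+\int_{A\triangle A_\mu}\!|G-\mu h|\dd m,
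\end{equation}
and every optimal scheme has $q=q^*$ almost everywhere.
\end{theorem}

The first term of \eqref{eq:loss} is the cost of idle capacity, and the second is the cost of packing the wrong items.

The uniqueness holds at all types but at most one. Indeed, $q$ is monotone, so it agrees with $q^*$ at every interior point where $q^*$ is continuous. It then also agrees at $\theta=0$, and at $\theta=1$ if $C_M\ge\bar C$. This leaves only $\theta=1$ when $C_M<\bar C$, and $\theta=\theta_0$ otherwise. Wherever the choices agree, so do the payments $\theta v(q(\theta))-V(\theta)$, by Lemma \ref{lem:region}.

The same lemmas give the variable capacity solution \cite[Theorem 2]{zou}. We state explicitly the differentiability that its formulas use, and we exclude the degenerate case of free capacity with $\bar C=\infty$.

\begin{theorem}\label{thm:variable}
Let Assumptions \ref{as:w}--\ref{as:h} hold. Let $S$ be nondecreasing, convex and differentiable on $[0,\infty)$, and nonconstant if $\bar C=\infty$. Then exactly one $\mu\ge0$ satisfies $W_\mu<\infty$ and $\mu=S'(W_\mu)$. The threshold scheme at $\mu$ maximizes $J-S(W)$, and every maximizer has $q=q_\mu$ almost everywhere.
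\end{theorem}

When $\mu>0$, this is the system \textit{a)}--\textit{c)} with $C_M$ replaced by the optimal capacity use $W^*$ and with $\mu=S'(W^*)$.

\subsection{Comparison with Earlier Methods}
Our proof uses none of the four theorems invoked in \cite{zou}. It shares two steps with the classical methods of Section II, namely the formula for $V$ and the choice of $\mu$. Both are proved in a few lines in the Appendix. The saving lies in the remaining steps.
\begin{itemize}
\item The type-by-type method maximizes $G(\theta)v(r)-\mu w(r)$ over $r$ for each $\theta$, distinguishing exclusion, interior solutions and bunching at $r=0$. It then checks that the maximizers are monotone, proves that monotone choices can be implemented, and converts payments by type into prices by class.
\item The quality-by-quality method inverts an arbitrary choice function, which may have jumps and flat pieces, to obtain a cutoff type for each increment. It rewrites revenue in terms of the cutoffs, solves a monopoly problem for each increment, and checks that the solutions are ordered and can be implemented.
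\end{itemize}
We compare two regions directly. There is no family of scalar problems to solve by first-order conditions, no unknown function to invert, and no general implementation lemma. The equivalence \eqref{eq:key} supplies the choices, the prices and the sign in \eqref{eq:gap}. Excluded and bunched users need no separate treatment, since they are the empty and the full sections of $A_\mu$. Abundant capacity is the case $\mu=0$.

\section{Dynamics of Optimal Prices}
A footnote to \cite[Corollary 5]{zou} reports, without proof, that the optimal prices of the classes common to two menus are lower under the larger capacity. Formula \eqref{eq:price} confirms this.

\begin{corollary}\label{cor:price}
Let Assumptions \ref{as:w}--\ref{as:h} hold, and let $0<C_1<C_2<\infty$ with $C_1<\bar C$. Let $\mu_1,\mu_2$ be the corresponding values in Theorem \ref{thm:fixed}. Then $p_{\mu_2}(r)<p_{\mu_1}(r)$ for every $r\in\mathcal Q_{\mu_1}\setminus\{1\}$.
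\end{corollary}

\textbf{Implication:} More capacity lowers the threshold $\mu$. Every reduction of congestion that was on sale becomes cheaper, and so does every class assembled from these reductions.

\section{Conclusion}
Under Assumptions \ref{as:w}--\ref{as:h}, the ISP's problem is solved by the greedy rule for a fractional knapsack whose items are pairs of a user and a quality increment. The monotonicity of $G$ and $h$ ensures that users select the greedy region themselves when they face the prices \eqref{eq:price}. This gives the theorem of Zou et al.\ by direct comparison, along with the exact loss of any other feasible scheme and the response of prices to capacity.

\appendix[Technical Proofs]

\begin{IEEEproof}[Proof of Lemma \ref{lem:region}]
Write $x(\theta)=v(q(\theta))$. For types $a<b$, each could take the other's class, so
\[
(b-a)x(a)\le V(b)-V(a)\le(b-a)x(b).
\]
Hence $x$ is nondecreasing and $q$ is nonincreasing. Sum these inequalities over any partition of $[0,\theta]$. Since $V(0)=0$, the value $V(\theta)$ lies between the lower and upper Riemann sums of the monotone function $x$. Thus $V(\theta)=\int_0^\theta x(t)\dd t$.

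Exchanging the order of integration gives $\int_0^1Vf\dd\theta=\int_0^1x(1-F)\dd\theta$. Therefore
\[
J=\int_0^1(\theta x-V)f\dd\theta=\int_0^1G(\theta)\,v(q(\theta))f(\theta)\dd\theta .
\]
Substituting \eqref{eq:layers} here and in the definition of $W$ gives \eqref{eq:JW}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:threshold}]
We have $1=q_\mu(0)\in\mathcal Q_\mu$, $p_\mu\ge0$ and $p_\mu(1)=0$. The utility of type $\theta$ in class $r$ is
\[
\theta v(r)-p_\mu(r)=\int_r^1\big[\theta-G^{-1}(\mu h(s))\big]\dd\nu(s).
\]
By \eqref{eq:key}, the integrand is positive exactly when $s>q_\mu(\theta)$. So $r=q_\mu(\theta)$ is a best choice, and we have a scheme with region $A_\mu$.

By \eqref{eq:JW}, the left side of \eqref{eq:gap} is the difference of finite integrals
\[
\int_{A_\mu}(G-\mu h)\dd m-\int_A(G-\mu h)\dd m .
\]
The contributions of $A\cap A_\mu$ cancel, and $G-\mu h$ is positive exactly on $A_\mu$. This proves \eqref{eq:gap}.

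For each $s$, at most one $\theta$ has $G(\theta)=\mu h(s)$, so $|G-\mu h|>0$ almost everywhere. The right side of \eqref{eq:gap} therefore vanishes exactly when
\[
m(A\triangle A_\mu)=\int_0^1\big|v(q(\theta))-v(q_\mu(\theta))\big|f(\theta)\dd\theta
\]
does, that is, when $q=q_\mu$ almost everywhere.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:capacity}]
By \eqref{eq:JW} and \eqref{eq:key},
\[
W_\mu=\int_0^1h(s)\big[1-F\big(G^{-1}(\mu h(s))\big)\big]\dd\nu(s),
\]
so $W_0=\bar C$ by \eqref{eq:layers}. As a function of $\mu$, the integrand is continuous, decreases strictly until $\mu=1/h(s)$, and is zero from then on. In particular it is at most $1/\mu$. This gives the bound and both monotonicity claims. Continuity follows from bounded convergence at $\mu>0$ and from monotone convergence at $\mu=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fixed}]
Suppose $C_M<\bar C$. For $\mu>0$, equations \textit{a)} and \textit{b)} say that $q^*=q_\mu$, because $\theta<\hat\theta$ implies $G(\theta)\le\mu h(1)$. Equation \textit{c)} then reads $W_\mu=C_M$, which has exactly one solution $\mu>0$ by Lemma \ref{lem:capacity}. As $C_M>0$, the set $A_\mu$ is nonempty, so $\mu h(1)<1$.

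Suppose $C_M\ge\bar C$, and take $\mu=0$. Then $W_0=\bar C\le C_M$, $\mathcal Q_0=\{0,1\}$ and $p_0(0)=\theta_0$, which is the stated single-class service.

In both cases the threshold scheme is feasible and $\mu W_\mu=\mu C_M$. So \eqref{eq:gap} becomes \eqref{eq:loss} with $J_\mu$ in place of $J^*$. Both terms on the right are nonnegative for a feasible scheme, hence $J^*=J_\mu$. For an optimal scheme the integral vanishes, and Lemma \ref{lem:threshold} gives $q=q^*$ almost everywhere.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:variable}]
The derivative $S'$ is continuous, nonnegative and nondecreasing. By Lemma \ref{lem:capacity}, the function $\mu-S'(W_\mu)$ is continuous and strictly increasing where $W_\mu<\infty$, and it tends to $\infty$ with $\mu$. If $\bar C<\infty$, it is nonpositive at $\mu=0$. If $\bar C=\infty$, it tends to $-\sup S'<0$ as $\mu\downarrow0$. So it has exactly one zero $\mu$.

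By convexity, $S(W)-S(W_\mu)\ge\mu(W-W_\mu)$. Hence $[J_\mu-S(W_\mu)]-[J-S(W)]$ is at least the left side of \eqref{eq:gap}, and Lemma \ref{lem:threshold} gives optimality and uniqueness.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:price}]
Lemma \ref{lem:capacity} gives $0\le\mu_2<\mu_1$. Let $r=q_{\mu_1}(\theta)<1$. For $s\in(r,1)$, \eqref{eq:key} gives
\[
0\le\mu_2h(s)<\mu_1h(s)<G(\theta)\le1 .
\]
Since $G^{-1}$ is strictly increasing on $[0,1]$, the integrand of \eqref{eq:price} is strictly smaller at $\mu_2$ than at $\mu_1$ throughout $(r,1)$. This interval has $\nu$-measure $v(r)>0$.
\end{IEEEproof}

\end{document}
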